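# Non-Wellfounded and Cyclic Labeled Proofs for Temporal Logics: A Geometric Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when non-wellfounded labeled proofs can be replaced by cyclic ones, for a family of temporal logics whose simplest member is LTL. Each logic has finitely many deterministic next operators, subject to finitely many equations, together with the existential and universal until operators of CTL. We assume that the monoid presented by the equations is right-cancellative and that its Cayley graph has no infinite backward path. If this graph is quasi-isometric to a tree, then every valid formula has a cut-free cyclic proof with a bounded number of labels, and validity is decidable in exponential time. Otherwise, the valid formulae are not recursively enumerable. In that case no effectively checkable notion of cyclic proof is sound and complete, although the non-wellfounded calculus remains so. The negative result uses neither past operators nor nominals, and it does not assume that the graph contains a grid.

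## 1 Introduction

Logics with fixed-point operators are naturally served by *non-wellfounded proofs*, in which a branch may be infinite provided that it witnesses an infinite descent. Such proofs become finite certificates once they are folded into *cyclic proofs* [3]. For Gentzen sequents over a finite set of subformulae, folding is possible because sequents must repeat. This argument is unavailable for *multisequents*, such as nested and labeled sequents, whose structure can grow along a branch.

Cyclic multisequent systems have therefore been found case by case, for example for the master modality [22], for PDL [7], and for Grzegorczyk logics [14]. Lyon and Zenger [15] isolated the two underlying tasks. *Cycle recognition* is the passage from non-wellfounded to cyclic proofs, and *unraveling* is the converse. They carried out both for linear nested sequents and LTL, and asked whether, and under what conditions, this can be done for nested and labeled sequents.

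We give an exact answer for a family of labeled calculi. Replace the next operator of LTL by operators $\mathtt X_s$, one for each *direction* $s$ in a finite set, and impose finitely many equations between sequences of directions. For instance, $ab=ba$ says that two actions are independent. The equations present a monoid, whose Cayley graph gives the shape of the sequents built in proof-search. Without equations, one direction gives a line and several directions give a tree.

We call a presentation *temporal* if this graph shares two properties with the natural numbers: a point has at most one predecessor in each direction, and there is no infinite backward path. Our main result (Theorem 5.6) is the following.

> For a finite temporal presentation, the following are equivalent: (1) its Cayley graph is quasi-isometric to a tree; (2) every formula with a non-wellfounded proof has a cut-free cyclic proof; (3) the logic is decidable in exponential time; (4) the logic is recursively enumerable.

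Within this family, then, the simplest notion of cycle works whenever any notion does. If verbatim repetition after weakening is insufficient, then no effective system of cuts, extra rules or more liberal back-links is sound and complete.

The proof has two main parts. For cycle recognition, we show that in a tree-like Cayley graph a directed path can return only a bounded distance toward the root. This lets proof-search discard old labels without introducing cuts. For the impossibility result, we first show that future formulae can certify the existence of predecessors, by replaying the equations that create them. We then use a formula to describe a map from the Cayley graph into a group, together with a closed walk along which the map spells a given word. If the graph is not tree-like, this formula is satisfiable exactly when the word is trivial.

**Temporal Logics and Related Systems.** Cut-free cyclic Gentzen systems for LTL and CTL are due to Brünnler and Lange [4]. Our calculus combines labeled frame rules [19] with sets of formulae in focus [16, 17], and our completeness proof uses a proof-search game [20]. Unlike the calculi of [15], it has a weakening rule. Undecidability in the presence of commuting actions is well known and is proved by encoding grids [11, 21].

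Geometric criteria for decidability are known for monadic second-order logic. The theory of the Cayley graph of a finitely generated group is decidable iff the group is virtually free [13, 18], and there is a similar criterion for the domains of 1-safe Petri nets [5]. Ballier and Stein [2] conjectured the same dividing line for the domino problem on groups. The second-order lower bounds quantify over grid minors, which a future temporal formula cannot do directly. We borrow cones from Muller and Schupp [18], and credit further ideas where they are used.

**Outline of Paper.** Section 2 defines the logics. Section 3 presents the calculi and proves the non-wellfounded one sound and complete. Section 4 treats cycle recognition for tree-like presentations, as well as unraveling. Section 5 proves the impossibility result and the dichotomy, and Section 6 discusses the hypotheses.

## 2 Logical Preliminaries: Temporal Logics with Equations

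A *presentation* $\mathcal P=\langle S\mid\mathcal E\rangle$ consists of a finite non-empty set $S$ of *directions* and a finite set $\mathcal E$ of pairs of distinct words over $S$, called *equations*. We take $\mathcal E$ to be symmetric and fix a bound $r\ge1$ on the lengths of its words. Formulae are given by
$$A,B::=p\mid\bot\mid A\to B\mid \mathtt X_sA\mid A\,\mathtt U^\exists_D\,B\mid A\,\mathtt U^\forall_D\,B,$$
where $p$ is an atom, $s\in S$ and $\emptyset\ne D\subseteq S$. The other Boolean connectives are defined as usual. We put $\mathtt{EF}A:=\top\,\mathtt U^\exists_S\,A$, $\mathtt{AF}A:=\top\,\mathtt U^\forall_S\,A$ and $\mathtt{AG}A:=\neg\mathtt{EF}\neg A$.

**Definition 2.1.** A *frame* is a non-empty set with a total function $x\mapsto xs$ for each $s\in S$, such that $xu=xv$ for all points $x$ and all $(u,v)\in\mathcal E$. A *model* is a frame with a valuation of the atoms. A *$D$-path* is an infinite sequence $x_0,x_1,\dots$ with $x_{i+1}\in x_iD$. The temporal clauses are:

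- $x\vDash\mathtt X_sA$ iff $xs\vDash A$;
- $x\vDash A\,\mathtt U^\exists_D\,B$ iff on some $D$-path with $x_0=x$ there is a $k$ such that $x_k\vDash B$ and $x_i\vDash A$ for all $i<k$;
- $x\vDash A\,\mathtt U^\forall_D\,B$ iff the same holds on every $D$-path with $x_0=x$.

The logic $\mathsf{TL}(\mathcal P)$ is the set of *valid* formulae, those true at all points of all models.

Let $M$ be the monoid presented by $\mathcal P$. It is a frame under right multiplication. For a point $x$ of any frame, the map $w\mapsto xw$ is well defined on $M$ and commutes with the directions, so pulling back a valuation preserves truth. Hence a formula is valid iff it is true at $1$ under all valuations on $M$.

The *Cayley graph* of $M$ has an *edge* $(x,s)$, with *tail* $x$ and *head* $xs$, for all $x\in M$ and $s\in S$. We call $x$ an *$s$-predecessor* of $xs$, and a *prefix* of every point $xw$.

**Definition 2.2.** A presentation is *temporal* iff

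- **(T1)** $xs=ys$ implies $x=y$ in $M$, that is, $M$ is right-cancellative; and
- **(T2)** there is no infinite sequence $x_0,x_1,\ldots$ in $M$ in which each $x_{i+1}$ is a predecessor of $x_i$.

*Throughout Sections 2–5, $\mathcal P$ is a fixed temporal presentation.* Each point then has at most $|S|$ incoming edges and, by Kőnig's lemma, finitely many prefixes. There are no directed cycles. In particular, $1$ is the only point without a predecessor, and both sides of every equation are non-empty.

Two edges are *linked* iff they have the form $(yu,s)$ and $(yv,t)$, where $y\in M$ and $(us,vt)\in\mathcal E$.

**Lemma 2.3.** *Two edges have the same head iff they are joined by a chain of fewer than $|S|$ links.*

*Proof.* Linked edges have the same head. Conversely, associate with each non-empty word $ws$ the edge $(w,s)$. Two words with the same value in $M$ are joined by a sequence of applications of equations. An application that avoids the last letter leaves the edge unchanged, and any other application replaces it by a linked edge. As at most $|S|$ edges share a head, a shortest chain has fewer than $|S|$ links. ∎

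A *walk* may follow edges in either orientation, and it spells a word over $S\cup S^{-1}$. By (T1), a walk is determined by its starting point and this word. Let $d(x,y)$ be the length of a shortest walk from $x$ to $y$, and put $|x|:=d(1,x)$.

**Definition 2.4.** An *$n$-cone* is a connected component $C$ of the subgraph induced by $\{x:|x|\ge n\}$. Its *frontier* is $\mathrm{fr}(C):=\{x\in C:|x|=n\}$, and its *children* are the $(n+1)$-cones contained in it. The presentation is *tree-like* iff the $d$-diameters of all frontiers have a common bound.

This condition is equivalent to the Cayley graph being quasi-isometric to a tree [12], but we use only the definition. The cones form a tree whose root is the $0$-cone $M$. A shortest walk from $1$ never leaves a cone that it has entered. Hence each point $x$ of an $n$-cone $C$ lies within distance $|x|-n$ of $\mathrm{fr}(C)$, and for $n\ge 1$ the set $M\setminus C$ is connected and contains $1$.

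**Example 2.5.** The presentation $\langle s\mid\ \rangle$ gives LTL. It is temporal and tree-like, as are all presentations without equations. So is $\langle a,b\mid ab=ba,\ aa=bbb\rangle$, which presents the additive monoid generated by $3$ and $2$. Examples that are not tree-like follow Corollary 5.7.

## 3 Labeled Sequents

Let $\alpha,\beta,\dots$ range over an infinite set of *labels*. A *sequent* has the form $\Gamma\vdash_\Phi\Delta$. Here $\Delta$ is a finite set of *labeled formulae* $\alpha:A$, and $\Gamma$ is a finite set of labeled formulae and *relational atoms* $\alpha R_s\beta$. The *focus* $\Phi$ is a set of labeled until-formulae contained in $\Gamma$.

The logical rules are shown in Figure 1. Each premise consists of the whole conclusion together with one of the bracketed additions.

| Rule | The conclusion contains | Additions, one for each premise |
|---|---|---|
| $\mathsf{id}$ | $\alpha:p\vdash\alpha:p$ | no premises |
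| $\bot\mathsf L$ | $\alpha:\bot\vdash$ | no premises |
| ${\to}\mathsf L$ | $\alpha:A\to B\vdash$ | $[\alpha:B\vdash]$, $[\vdash\alpha:A]$ |
| ${\to}\mathsf R$ | $\vdash\alpha:A\to B$ | $[\alpha:A\vdash\alpha:B]$ |
| $\mathtt X\mathsf L$ | $\alpha R_s\beta,\ \alpha:\mathtt X_sA\vdash$ | $[\beta:A\vdash]$ |
| $\mathtt X\mathsf R$ | $\alpha R_s\beta\vdash\alpha:\mathtt X_sA$ | $[\vdash\beta:A]$ |
| $\mathtt U^\exists\mathsf L$ | $\alpha:U\vdash$ | $[\alpha:B\vdash]$, and $[\alpha:A,\ \beta_s:U\vdash]$ for each $s\in D$ |
| $\mathtt U^\forall\mathsf L$ | $\alpha:U\vdash$ | $[\alpha:B\vdash]$, $[\alpha:A,\ \{\beta_s:U\}_{s\in D}\vdash]$ |
| $\mathtt U^\exists\mathsf R$ | $\vdash\alpha:U$ | $[\vdash\alpha:A,\ \alpha:B]$, $[\vdash\alpha:B,\ \{\beta_s:U\}_{s\in D}]$ |
| $\mathtt U^\forall\mathsf R$ | $\vdash\alpha:U$ | $[\vdash\alpha:A,\ \alpha:B]$, and $[\vdash\alpha:B,\ \beta_s:U]$ for each $s\in D$ |

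*Figure 1: Logical rules. In the until rules, $U$ is $A\,\mathtt U^\exists_D\,B$ or $A\,\mathtt U^\forall_D\,B$, as the name indicates, and the conclusion must contain $\alpha R_s\beta_s$ for all $s\in D$.*

A *progress step* is an application of a left until rule whose principal formula $\alpha:U$ is in focus. In each premise of such a step, $\alpha:U$ is removed from the focus, and the copies $\beta_s:U$ listed for that premise are put into it. All other applications of logical rules preserve the focus.

There are four further rules, each with one premise. Read bottom-up, they act as follows.

- $\mathsf{ser}$ adds $\alpha R_s\beta$ with $\beta$ fresh.
- $\mathsf{eq}$ substitutes $\beta$ for $\beta'$ everywhere, including in the focus. It requires chains of relational atoms spelling $u$ from $\alpha$ to $\beta$ and $v$ from $\alpha$ to $\beta'$, where $(u,v)\in\mathcal E$ or $u=v\in S$.
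- $\mathsf{wk}$ passes to subsets of $\Gamma$, $\Delta$ and $\Phi$.
- $\mathsf{foc}$ changes the focus arbitrarily.

There is no cut rule. A *derivation* of $A$ is a possibly infinite tree of rule applications with root $\vdash_\emptyset\alpha:A$.

**Non-Wellfounded Proofs.** An infinite branch is *progressing* iff it contains finitely many applications of $\mathsf{foc}$ and infinitely many progress steps.

**Definition 3.1.** A *non-wellfounded proof* is a derivation whose leaves are closed by $\mathsf{id}$ or $\bot\mathsf L$ and whose infinite branches are progressing.

**Cyclic Proofs.** Since weakening is available, we can require sequents to repeat verbatim.

**Definition 3.2.** A *cyclic proof* is a finite derivation in which every unclosed leaf, called a *bud*, is assigned a node strictly below it that carries the same sequent, called its *companion*. The path from the companion to the bud must contain a progress step and no application of $\mathsf{foc}$.

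Whether a finite object is a cyclic proof is decidable.

**Example 3.3.** Let $U:=p\,\mathtt U^\exists_{\{s\}}\,q$, and consider $\alpha:U\vdash\alpha:U$ with the left formula in focus. After $\mathsf{ser}$, $\mathtt U^\exists\mathsf L$ and $\mathtt U^\exists\mathsf R$, all leaves but one are closed by $\mathsf{id}$. The remaining leaf weakens to $\beta:U\vdash\beta:U$, with the left formula still in focus. Repeating these steps with $\alpha$ as the fresh label completes a cycle.

### 3.1 Soundness and Completeness of the Non-Wellfounded Calculus

**Theorem 3.4 (Soundness).** *If $A$ has a non-wellfounded proof, then $A$ is valid.*

*Proof.* An interpretation of the labels in a model *refutes* $\Gamma\vdash_\Phi\Delta$ iff it makes all members of $\Gamma$ true and all members of $\Delta$ false, where $\alpha R_s\beta$ is read as $\alpha s=\beta$. The *rank* of a true until-formula is the least $k$ such that some $D$-path (for $\mathtt U^\exists$) or every $D$-path (for $\mathtt U^\forall$) fulfills it within $k$ steps. In the second case the rank exists by Kőnig's lemma. The *weight* of a refuted sequent is the sum of $(|S|+1)^{\mathrm{rank}}$ over its focus.

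Every rule with a refuted conclusion has a refuted premise, after interpreting the fresh label in the case of $\mathsf{ser}$. For a left until rule, choose the first premise if the rank is $0$. Otherwise, choose a premise in which the copies of $U$ have smaller rank. With these choices, progress steps decrease the weight, and only $\mathsf{foc}$ can increase it.

If $A$ were invalid, we would obtain a branch of refuted sequents. This branch is infinite, because closed leaves cannot be refuted. It is therefore progressing, which gives an infinite descent of natural numbers. ∎

For completeness, fix a formula $A$ and a set $L$ of labels with $\alpha\in L$. The game $\mathcal G(A,L)$ is played on the sequents built from $L$ and the subformulae of $A$, starting at $\vdash_\emptyset\alpha:A$. Prover chooses a rule application with the current sequent as its conclusion, and Refuter chooses a premise. Prover wins if Refuter cannot move, or if the play is infinite and progressing.

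This is a parity game: give priority $3$ to $\mathsf{foc}$, priority $2$ to progress steps, and priority $1$ to everything else. Hence one player has a positional winning strategy [8]. A winning strategy for Prover unfolds into a non-wellfounded proof.

Prover will explore $M$ cone by cone, visiting each point only after its prefixes. Let $P_n$ be the finite set of all prefixes of points $x$ with $|x|<n$. For an $n$-cone $C$, put
$$\mathrm{Reg}(C):=C\setminus P_n,\qquad \mathrm{New}(C):=\mathrm{Reg}(C)\cap P_{n+1}.$$
Let $\mathrm{Old}(C)$ be the set of points outside $\mathrm{Reg}(C)$ from which a directed path of length at most $r$ leads into $\mathrm{Reg}(C)$.

A directed path that starts outside $P_n$ stays outside $P_n$, and thus stays in a single $n$-cone. This gives the following facts.

- **(R1)** $\mathrm{Reg}(C)$ is closed under all directions, and $\mathrm{Old}(C)\subseteq P_n$.
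- **(R2)** $\mathrm{Reg}(C)$ is the disjoint union of $\mathrm{New}(C)$ and the sets $\mathrm{Reg}(C')$ for the children $C'$ of $C$. Each point of $M$ lies in $\mathrm{New}(C)$ for exactly one cone $C$.
- **(R3)** If $C'$ is a child of $C$, then $\mathrm{Old}(C')\subseteq\mathrm{Old}(C)\cup\mathrm{New}(C)$.

For (R3), note that $\mathrm{Old}(C')\subseteq P_{n+1}$ and $\mathrm{Reg}(C')\subseteq\mathrm{Reg}(C)$. Let $\mathrm{size}(C)$ be the number of points in the finite set $\mathrm{Old}(C)\cup\mathrm{New}(C)$.

**Lemma 3.5.** *If $A$ is valid and $|L|\ge(|S|+1)\cdot\mathrm{size}(C)$ for every cone $C$, then Prover wins $\mathcal G(A,L)$.*

*Proof.* Suppose that Refuter has a winning strategy. We construct a counter-model for $A$.

*The plays.* For each cone $C$ we define a finite play that follows this strategy and extends the play for the parent of $C$. Its last sequent has the following form.

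- There is one label for each point of $\mathrm{Old}(C)$, and one *pending* label for each edge entering $\mathrm{Reg}(C)$.
- Relational atoms record all edges within $\mathrm{Old}(C)$, and join the tail of each entering edge to its pending label.
- Only pending labels carry formulae.

For $C=M$, take the initial sequent and regard $\alpha$ as a pending label for the point $1$.

From this sequent, Prover plays the *round* of $C$. If the focus is empty, she first applies $\mathsf{foc}$ to put all until-formulae of the antecedent in focus. She then *processes* the points $z\in\mathrm{New}(C)$, taking prefixes first, in three steps.

1. Every edge with head $z$ has its tail in $\mathrm{Old}(C)$ or among the points processed in this round, so it has a pending label. If two such edges are linked, the two paths witnessing the link end at $z$ and have length at most $r$. Their other points thus lie in $\mathrm{Old}(C)$ or have been processed in this round. Both paths are therefore recorded in the sequent, and $\mathsf{eq}$ identifies the two labels. By Lemma 2.3, Prover can merge all these pending labels into a single label for $z$.
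2. She applies $\mathsf{ser}$ to create a pending label for each edge $(z,s)$.
3. She applies the appropriate logical rule once to each compound formula on either side at $z$, including those produced in this step. This terminates, since only proper subformulae are added at $z$.

For each child $C'$, she then applies $\mathsf{wk}$ to reach the form required for $C'$, which is possible by (R3). She keeps the formulae and the focus on the surviving pending labels. Each label in the round stands for a point of $\mathrm{Old}(C)\cup\mathrm{New}(C)$ or for an edge leaving such a point, so $L$ is large enough.

Let $\Gamma_z$ and $\Delta_z$ be the sets of formulae on the two sides at $z$, just after $z$ is processed. They are well defined by (R2). By (R1) and (R2), a formula placed on the pending label of $(z,s)$ reaches $\Gamma_{zs}$ or $\Delta_{zs}$, according to its side. Since Refuter's strategy is winning, $\bot\notin\Gamma_z$ and no atom lies in $\Gamma_z\cap\Delta_z$.

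*No until-formula is postponed forever.* Suppose that $z_0,z_1,\dots$ is a directed path and that, at every $z_i$, the left rule for $U$ places $U$ on the edge to $z_{i+1}$. The points $z_i$ are distinct. By (R1), the rounds that process them lie on one infinite branch of the tree of cones. This branch determines an infinite play, which we show to be progressing.

If $\mathsf{foc}$ is applied after $z_0$ has been processed, then the current copy of $U$ is put in focus, and all later copies inherit the focus. Thus $\mathsf{foc}$ is applied only finitely often, and from some time on the focus is non-empty at the start of every round.

Suppose that there were only finitely many progress steps. Then eventually nothing new would enter the focus. But each pending label is eventually deleted or processed, and processing a formula in focus is a progress step. The focus would therefore become empty, which is impossible. So the play is progressing, contrary to the choice of the strategy.

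*The counter-model.* Make $p$ true at $z$ iff $p\in\Gamma_z$. We show by induction on formulae that the members of $\Gamma_z$ are true at $z$ and those of $\Delta_z$ are false. Only an until-formula $U$, with arguments $B_1$ and $B_2$, needs comment.

If $U\in\Gamma_z$, follow Refuter's chosen edges (for $\mathtt U^\exists$) or an arbitrary $D$-path (for $\mathtt U^\forall$). Since $U$ is not postponed forever, we reach a point with $B_2$ on the left, and all earlier points have $B_1$ on the left.

If $U\in\Delta_z$, follow an arbitrary $D$-path (for $\mathtt U^\exists$) or Refuter's chosen edges (for $\mathtt U^\forall$). Then $B_2$ is on the right either forever, or up to and including a point with $B_1$ on the right.

In both cases the induction hypothesis gives the claim. Since $A\in\Delta_1$, the formula $A$ is invalid. ∎

Taking $L$ to be infinite gives completeness, whether or not $\mathcal P$ is tree-like.

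**Theorem 3.6 (Completeness).** *For a temporal presentation, every valid formula has a non-wellfounded proof.*

## 4 Correspondence for Tree-Like Presentations

### 4.1 From Non-Wellfounded to Cyclic Provability

To apply Lemma 3.5 with finitely many labels, we must bound $\mathrm{size}(C)$. The difficulty is that a directed path may begin deep inside a cone and then leave it. We bound such paths by showing that their maximal length depends only on a neighborhood of the cone's boundary. Gray, Silva and Szakács [10] use a related principle for finitely presented inverse monoids.

**Lemma 4.1 (Bounded Return).** *If the temporal presentation $\mathcal P$ is tree-like, then there is a constant $c$ such that $|x|\le|xw|+c$ for all $x\in M$ and all words $w$ over $S$.*

*Proof.* For a cone $C\neq M$, let $\partial C$ be the set of points outside $C$ that are adjacent to $C$. Let $\mathrm{dep}(C)$ be the greatest length of a directed path whose last point is in $\partial C$ and whose other points are in $C$. This is finite, because $\partial C$ has finitely many prefixes and there are no directed cycles.

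Let $N(C)$ be the edge-labeled subgraph induced by the points within distance $2r$ of $\partial C$, with the points of $C$ marked. Degrees and frontier diameters are bounded, so these marked graphs fall into finitely many isomorphism classes. We claim that an isomorphism $\iota:N(C)\to N(C')$ implies $\mathrm{dep}(C)=\mathrm{dep}(C')$. Note that $\iota$ maps $\partial C$ onto $\partial C'$, as these are the unmarked points with a marked neighbor.

*Exchanging the cones.* Form $M_1$ from the disjoint union of the subgraphs induced by $M\setminus C$ and by $C'$. For each edge of $M$ between $x\in\partial C$ and $y\in C$, add a new edge between $x$ and $\iota(y)$, with the same letter and orientation. Every point keeps its incoming and outgoing letters. Hence each direction is a total injective function on $M_1$.

Moreover, $M_1$ is a frame. Consider two paths from the same point that spell the two sides of an equation. If neither uses a new edge, they are paths of $M$ within one of the two parts, and so their endpoints agree. Otherwise, all their points are within distance $2r$ of $\partial C$ in $M_1$, and hence belong to $N(C)\setminus C$ or to $N(C')\cap C'$. The identity on the first set and $\iota^{-1}$ on the second embed this subgraph of $M_1$ into $M$. So the endpoints agree again.

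There is therefore a map $f_1:M\to M_1$ that fixes $1$ and commutes with the directions. It sends each walk to a walk spelling the same word. Since $M\setminus C$ is connected, and walks in $M_1$ are determined by their start and their word, $f_1$ fixes $M\setminus C$ pointwise. Symmetrically, we obtain a frame $M_2$ on the disjoint union of $M\setminus C'$ and $C$, and a map $f_2:M\to M_2$ that fixes $M\setminus C'$.

*Comparing the depths.* Suppose $\mathrm{dep}(C)>0$. Read a path of this length backward, as a walk from some $x\in\partial C$ into $C$. Its image under $f_1$ starts at $x$ and steps into $C'$.

Suppose that the image leaves $C'$, and let $\tau$ be the word spelled up to its first exit. In $M$, the walk from $\iota(x)$ spelling $\tau$ then ends outside $C'$. Applying $f_2$, we see that the walk in $M_2$ from $\iota(x)$ spelling $\tau$ ends in the part $M\setminus C'$. But by the construction of $M_2$, this walk follows the original walk and ends in the part $C$, a contradiction.

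Thus the image stays in $C'$, and $\mathrm{dep}(C)\le\mathrm{dep}(C')$. The claim follows by symmetry.

Consequently, all depths are bounded by some $c$. If $|xw|<|x|$, let $C$ be the $(|xw|+1)$-cone containing $x$. The path from $x$ spelling $w$ reaches $\partial C$ within $c$ steps. Every point of $\partial C$ has distance $|xw|$ from $1$, so $|x|\le|xw|+c$. ∎

**Theorem 4.2 (Cycle Recognition).** *Let $\mathcal P$ be temporal and tree-like. There is a $k$, depending only on $\mathcal P$, such that every formula with a non-wellfounded proof has a cyclic proof with at most $k$ labels. Moreover, $\mathsf{TL}(\mathcal P)$ is decidable in exponential time.*

*Proof.* By Lemma 4.1, every $x\in P_{n+1}$ satisfies $|x|\le n+c$. Hence, for an $n$-cone $C$, the set $\mathrm{Old}(C)\cup\mathrm{New}(C)$ lies within distance $c+2r$ of $\mathrm{fr}(C)$. So $\mathrm{size}(C)$ is bounded, and Lemma 3.5 applies with a fixed finite set $L$.

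If $A$ has a non-wellfounded proof, it is valid by Theorem 3.4. Prover therefore has a positional winning strategy in the finite game $\mathcal G(A,L)$. Unfold this strategy, stopping each branch at its first repeated sequent. The resulting derivation is finite. Repeating the segment between two equal sequents forever gives a play consistent with the strategy, and this play must be progressing. The segment thus contains a progress step and no application of $\mathsf{foc}$, so we have a cyclic proof.

Finally, $A$ is valid iff Prover wins $\mathcal G(A,L)$. This game has three priorities and size $2^{O(|A|)}$, so it can be solved in time $2^{O(|A|)}$. ∎

As in [15], the cycles are found in a proof produced by a suitable search. We do not claim that every non-wellfounded proof can itself be pruned to a cyclic one.

### 4.2 From Cyclic to Non-Wellfounded Provability

Unraveling follows the standard argument and does not need tree-likeness.

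**Theorem 4.3 (Unraveling).** *Every cyclic proof unravels into a non-wellfounded proof of the same formula.*

*Proof.* Repeatedly replace each bud by the subtree at its companion. An infinite branch of the result traces a path through the finite proof that jumps from buds to companions.

Suppose that this path crosses some edge of the proof infinitely often. It must then leave the subtree above that edge infinitely often, which requires a jump. The edge therefore lies between a companion and its bud, and is not an application of $\mathsf{foc}$.

Furthermore, some bud is visited infinitely often. Jumps lead only to ancestors, so between two visits the path crosses every edge from the companion to that bud. One of these edges is a progress step. Hence the branch is progressing. ∎

**Corollary 4.4.** *For a temporal tree-like presentation, a formula is valid iff it has a cyclic proof.*

## 5 Failure of Cycle Recognition for All Other Temporal Presentations

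### 5.1 Simulating the Past

A *local formula* is built from atoms by Boolean connectives, the operators $\mathtt X_s$, and past operators $\mathtt Y_s$. On $M$, we let $z\vDash\mathtt Y_sB$ iff $z$ has an $s$-predecessor that satisfies $B$. Iterating these operators gives $\mathtt X_vB$, true at $x$ iff $xv\vDash B$, and $\mathtt Y_uB$, true at $x$ iff $x=yu$ for some $y\vDash B$.

A future formula can copy information from a point to its successors. Copying alone does not simulate $\mathtt Y_s$, since a point might claim to have a predecessor that does not exist. We exclude this by requiring each such claim to be justified by a chain of links.

**Lemma 5.1.** *From a local formula $\Theta$ one can compute a formula $\Theta^\sharp$, with auxiliary atoms and with no temporal operators other than $\mathtt X_s$ and $\mathtt{EF}$, that has the following property. A valuation on $M$ makes $\Theta$ true everywhere iff it extends to the auxiliary atoms so that $1\vDash\Theta^\sharp$.*

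*Proof.* For $s,t\in S$, let $J^0_{s,t}$ be $\top$ if $s=t$, and $\bot$ otherwise. Put
$$J^{k+1}_{s,t}:=J^k_{s,t}\vee\bigvee_{(us,\,vs')\in\mathcal E}\mathtt Y_u\mathtt X_vJ^k_{s',t},\qquad J_{s,t}:=J^{|S|}_{s,t}.$$
Then $J^k_{s,t}$ holds at $x$ iff a chain of at most $k$ links joins $(x,s)$ to an edge with letter $t$. By Lemma 2.3, $J_{s,t}$ holds at $x$ iff $xs$ has a $t$-predecessor.

Introduce an auxiliary atom for each $\mathtt Y_s\top$, and for each subformula $\mathtt Y_sB$ of $\Theta$ or of some $J_{s',t}$. Let $B^*$ be obtained from $B$ by replacing its maximal $\mathtt Y$-subformulae with their atoms, and write $e_s$ for $(\mathtt Y_s\top)^*$. Define $\Theta^\sharp:=\bigwedge_s\neg e_s\wedge\mathtt{AG}\,\Xi$, where $\Xi$ is the conjunction of $\Theta^*$ and all the formulae
$$\text{(a) }\ \mathtt X_s(\mathtt Y_sB)^*\leftrightarrow B^*,\qquad\text{(b) }\ (\mathtt Y_sB)^*\to e_s,\qquad\text{(c) }\ \mathtt X_se_t\to J^*_{s,t}.$$
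If $\Theta$ holds everywhere, interpret each auxiliary atom as the formula that it replaces. Then $1\vDash\Theta^\sharp$, where (a) holds by (T1).

Conversely, suppose $1\vDash\Theta^\sharp$. Call $z$ *honest* iff, for every $t$ with $z\vDash e_t$, the point $z$ has a $t$-predecessor. By (a) and (b), an honest point $z$ satisfies
$$z\vDash(\mathtt Y_sB)^*\quad\text{iff}\quad z=xs\text{ for some }x\vDash B^*.\tag{$\dagger$}$$

We prove that all points are honest by induction on proper prefixes, which is justified by (T2). The point $1$ is honest because it satisfies no $e_s$. Let $z\ne1$, and assume that its proper prefixes are honest. We show by induction on $k$ that

> if $xs=z$ and $x\vDash(J^k_{s,t})^*$, then $z$ has a $t$-predecessor.

The case $k=0$ is immediate. For the inductive step, suppose that $x\vDash(\mathtt Y_u\mathtt X_vJ^k_{s',t})^*$ with $(us,vs')\in\mathcal E$. All prefixes of $x$ are honest. Repeated use of $(\dagger)$ thus gives a point $y$ with $yu=x$ and $yv\vDash(J^k_{s',t})^*$. Since $yvs'=yus=z$, the hypothesis for $k$ applies to the edge $(yv,s')$.

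Now choose any edge $(x,s)$ with head $z$. If $z\vDash e_t$, then $x\vDash J^*_{s,t}$ by (c), so $z$ has a $t$-predecessor. Hence $z$ is honest.

Thus $(\dagger)$ holds everywhere. By induction on subformulae, $\Theta^*$ and $\Theta$ agree at every point, and so $\Theta$ holds everywhere. ∎

### 5.2 Encoding the Word Problem of a Group

By the Novikov–Boone theorem [23, Chapter 12], there is a finitely presented group $H$ with undecidable word problem. The trivial words of $H$ are recursively enumerable, so its non-trivial words are not.

Fix finitely many generators of $H$, closed under inverses, and finitely many relators, including all words $aa^{-1}$. A word is then trivial iff it reduces to the empty word by inserting and deleting relators. Let $\ell\geq 2$ bound the lengths of the relators, and let $K\subseteq H$ be the finite set of products of at most $2\ell+1$ generators. We first lay out a reduction on a square.

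**Lemma 5.2.** *If $a_1\cdots a_m=1_H$, then there are $N\ge m$ and $g:\mathbb Z\times\mathbb N\to H$ such that:*

1. *$g(i,0)=a_1\cdots a_{\min(i,m)}$ for $0\le i\le N$;*
2. *$g(i,j)=1_H$ unless $0<i<N$ and $j<N$;*
3. *$g(i,j)^{-1}g(i',j')\in K$ whenever $|i-i'|\le1$ and $|j-j'|\le1$.*

*Proof.* Add a blank letter with value $1_H$. Padding a reduction gives words $\omega_0,\dots,\omega_k$ of a common length $N$, where $\omega_0$ is $a_1\cdots a_m$ followed by blanks and $\omega_k$ is entirely blank. Each step either swaps a blank with an adjacent letter, or exchanges a relator with a block of blanks of the same length. By appending blanks, we may assume $N\ge k$.

For $0\le i\le N$ and $j\le k$, let $g(i,j)$ be the value of the first $i$ letters of $\omega_j$. Put $g(i,j):=1_H$ elsewhere. Items 1 and 2 hold because every $\omega_j$ is trivial and $\omega_k$ is blank. Changing $i$ by one multiplies $g$ on the right by at most one generator. Changing $j$ by one multiplies it on the right by at most $2\ell$ generators, since each step replaces a factor of length at most $\ell$ by one with the same length and value. This gives item 3. ∎

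The next lemma uses two known devices. A map into a group is described by its increments along edges, whose consistency is a local condition, as in Cohen [6]. Reachability in a finite graph is certified by local conditions on a path, an idea of Kanellakis (see [1]).

**Lemma 5.3.** *Suppose that the temporal presentation $\mathcal P$ is not tree-like. From a word $\omega=a_1\cdots a_m$ over the generators of $H$, with $m\ge1$, one can compute a formula $B_\omega$ that is satisfiable iff $\omega=1_H$.*

*Proof.* We use atoms to encode a finite amount of data at each point $x\in M$.

First, $x$ carries a value $\lambda(x,s)\in K$ for each $s\in S$. We put $\lambda(xs,s^{-1}):=\lambda(x,s)^{-1}$. For $\sigma\in S\cup S^{-1}$ and $0\le i,j\le m$, there is a *$\sigma$-step* from $(x,i)$ to $(x\sigma,j)$ iff $x\sigma$ exists and either

- $j=i$ and $\lambda(x,\sigma)=1_H$, or
- $j=i+1$ and $\lambda(x,\sigma)=a_j$.

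Second, some pairs $(x,i)$ are declared to be *tokens*, and each token other than $(1,m)$ *selects* a step by specifying $\sigma$ and $j$. Third, there is an atom $p$. We impose four conditions.

- **(C1)** For all $x\in M$ and $(u,v)\in\mathcal E$, the products of $\lambda$ along the paths spelling $u$ and $v$ from $x$ are equal.
- **(C2)** Every selected step exists and leads to a token.
- **(C3)** The pair $(1,0)$ is a token to which no selected step leads. At most one selected step leads to any other token.
- **(C4)** The atom $p$ holds at every point with a token, and $\mathtt X_sp\to p$ holds everywhere for all $s$.

These conditions, and the correctness of the encoding, say that a certain local formula $\Theta_\omega$ holds everywhere. Indeed, the point $1$ is defined by $\bigwedge_s\neg\mathtt Y_s\top$. By (T1), a step into a given token is determined by $\sigma$ and $i$, so (C3) is local. The facts about $H$ that are needed form a fixed finite table, so $\Theta_\omega$ is computable from $\omega$. Put
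$$B_\omega:=\Theta_\omega^\sharp\wedge\mathtt{AF}\neg p.$$

*Suppose that $B_\omega$ is satisfiable.* Then it holds at $1$ under a valuation on $M$, and (C1)–(C4) hold by Lemma 5.1. By (C1), the product of $\lambda$ along a directed path from $1$ depends only on its endpoint. This defines $f:M\to H$ with $f(1)=1_H$ and
$$f(x\sigma)=f(x)\,\lambda(x,\sigma)$$
for both forward and backward $\sigma$.

The set of points satisfying $p$ is closed under prefixes. It is finite by $\mathtt{AF}\neg p$ and Kőnig's lemma, so there are finitely many tokens. Follow the selected steps from $(1,0)$. By (C3), no token is visited twice, so the sequence ends, necessarily at $(1,m)$. By induction, each visited token $(x,i)$ satisfies $f(x)=a_1\cdots a_i$. Hence $\omega=f(1)=1_H$.

*Suppose that $\omega=1_H$.* Take $N$ and $g$ from Lemma 5.2. Since $\mathcal P$ is not tree-like, some $n$-cone $C$ has frontier points $x$ and $y$ with $d(x,y)\ge4N$. In particular, $n\ge2N$. Let $\gamma$ and $\delta$ be shortest walks from $1$ to $x$ and to $y$, respectively. Define
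$$f(z):=g\bigl(|z|-n+N,\ d(z,\gamma)\bigr),\qquad\lambda(z,s):=f(z)^{-1}f(zs).$$
Both arguments of $g$ change by at most one along an edge, so $\lambda$ takes values in $K$. Condition (C1) holds because the products telescope.

Along $\gamma$, the increments of $f$ are $a_1,\dots,a_m$, preceded and followed by trivial increments. On $C$ we have $f=1_H$, since $|z|\ge n$ there.

We claim that $f=1_H$ on $\delta$ as well. Otherwise, some $z$ on $\delta$ has $|z|>n-N$ and lies at distance less than $N$ from some $z'$ on $\gamma$. Then $|z'|>n-2N$, and
$$d(x,y)\le d(x,z')+d(z',z)+d(z,y)<2N+N+N,$$
a contradiction.

Now walk along $\gamma$ to $x$, then within $C$ to $y$, and then back along $\delta$ to $1$. This gives a sequence of steps from $(1,0)$ to $(1,m)$. Take a shortest such sequence, declare its members to be the tokens, and select its steps. Let $p$ hold exactly at the prefixes of points with tokens. Then (C2)–(C4) hold. Only finitely many points satisfy $p$, and there are no directed cycles, so $1\vDash\mathtt{AF}\neg p$. By Lemma 5.1, $B_\omega$ is satisfiable. ∎

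Since $\neg B_\omega$ is valid iff $\omega\ne1_H$, we obtain the impossibility result.

**Theorem 5.4.** *If $\mathcal P$ is temporal and not tree-like, then $\mathsf{TL}(\mathcal P)$ is not recursively enumerable.*

When the equations preserve length, the next operators and the master modality $\mathtt{EF}$ already suffice.

**Theorem 5.5.** *Let $\mathcal P$ be temporal and not tree-like, and suppose that the two sides of each equation have equal length. Then the set of valid formulae whose only temporal operators are $\mathtt X_s$ and $\mathtt{EF}$ is not recursively enumerable.*

*Proof.* Now $|x|$ is the length of any word representing $x$. We first show that any two frontier points of an $n$-cone are connected within the band $\{z:n\le|z|\le n+r\}$.

Assign to each word of length at least $n$ the component of the band that contains the value of its first $n$ letters. Applying an equation does not change this component. Indeed, either the value of the first $n$ letters is unchanged, or the replaced factor straddles position $n$, in which case the old and new values lead to a common point in fewer than $r$ steps. The assignment is therefore well defined on points $z$ with $|z|\ge n$. It is constant along edges between such points, and hence on each $n$-cone.

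Next, modify the proof of Lemma 5.3 by giving each token a *mode* from $\{\mathsf{up},0,\dots,r,\mathsf{down}\}$.

- A forward step takes $\mathsf{up}$ to $\mathsf{up}$ or to $0$, and takes $k<r$ to $k+1$.
- A backward step takes $k>0$ to $k-1$, and takes $0$ or $\mathsf{down}$ to $\mathsf{down}$.

No other steps are allowed. The initial token is $(1,0,\mathsf{up})$ and the final token is $(1,m,\mathsf{down})$. Replace (C4) by the condition that a selected step leads to every non-initial $\mathsf{up}$-token. Replace $\mathtt{AF}\neg p$ by $\mathtt{EF}\,Q$, where the Boolean formula $Q$ says that an $\mathsf{up}$-token at the current point selects a step into mode $0$.

Suppose that the new formula holds at $1$. By induction on $|x|$, every $\mathsf{up}$-token at $x$ belongs to the sequence starting at the initial token. By $\mathtt{EF}\,Q$, this sequence enters mode $0$ at some point $z$. Afterward it stays within distance $|z|+r$ of $1$. It is therefore finite, and $\omega=1_H$ follows as before.

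Conversely, if $\omega=1_H$, choose the walk from $x$ to $y$ within the band. The closed walk constructed above then respects the modes, and a shortest sequence of steps satisfies the new conditions. ∎

### 5.3 The Dichotomy

**Theorem 5.6.** *For a finite temporal presentation $\mathcal P$, the following are equivalent:*

1. *$\mathcal P$ is tree-like;*
2. *every formula with a non-wellfounded proof has a cut-free cyclic proof;*
3. *$\mathsf{TL}(\mathcal P)$ is decidable in exponential time;*
4. *$\mathsf{TL}(\mathcal P)$ is recursively enumerable.*

*Proof.* By Theorem 4.2, (1) implies (2) and (3). Clearly, (3) implies (4). If (2) holds, then Theorems 3.4, 3.6 and 4.3 show that the valid formulae are exactly those with cyclic proofs, which gives (4). Finally, (4) implies (1) by Theorem 5.4. ∎

For confluent time, the criterion gives a simple test.

**Corollary 5.7.** *Let $\mathcal P$ be temporal, and suppose that $xM\cap yM\ne\emptyset$ for all $x,y\in M$. If the number of elements represented by words of length at most $n$ is not $O(n)$, then $\mathsf{TL}(\mathcal P)$ is not recursively enumerable.*

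*Proof.* Otherwise, $\mathcal P$ is tree-like. Take $c$ from Lemma 4.1. If $|x|=n+c$, then all of $xM$ lies in the $n$-cone of $x$. Hence all points with $|x|=n+c$ lie in a single $n$-cone, within distance $c$ of its frontier. Their number is bounded independently of $n$, contrary to the assumption on growth. ∎

The corollary applies to $\langle a,b\mid ab=ba\rangle$, to the braid monoid $\langle a,b\mid aba=bab\rangle$ (see [9]), and to $\langle a,b\mid ba=abb\rangle$. In each case the elements $a^ib^j$ are distinct. In the last case they exhaust the monoid, and the hypotheses follow from $a^ib^j\cdot a=a^{i+1}b^{2j}$.

## 6 Concluding Remarks

For temporal presentations, cycle recognition succeeds exactly when the structure generated by the frame rules is, at large scale, the tree of a nested sequent.

Condition (T1) cannot be omitted. Consider $\langle a,b,c\mid ab=ba,\ ac=bc=ca=cb=cc\rangle$, which satisfies (T2). Any two points of equal length have the same $c$-successor, so the presentation is tree-like. However, a formula using only the directions $a$ and $b$ is valid for it iff it is valid for $\langle a,b\mid ab=ba\rangle$. Its logic is therefore not recursively enumerable.

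Several questions remain. First, our proofs use (T2) both to order proof-search and to simulate the past, and we do not know which parts of the dichotomy survive without it. Second, we have not determined whether tree-likeness can be decided from a temporal presentation. Finally, all frames considered here are deterministic. A corresponding criterion for relational frame conditions would have to account for sequents of unbounded degree.
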